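# A COMPARISON TEST IN PLACE OF ACCURATE MINIMIZATION IN THE METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of multipliers, with a fixed penalty parameter and the ordinary multiplier update, when the inner minimization is performed by an arbitrary procedure and cut off at an arbitrary time. A reference point takes one proximal gradient step per multiplier update, and any point whose augmented Lagrangian value does not exceed that of the reference point is accepted. Consider a convex program that has a Kuhn–Tucker pair and whose data, apart from a term handled by its proximal mapping, have locally Lipschitz gradients. For such a program the comparison gives convergence of the multipliers from every starting point and for every penalty parameter. It also gives an $O(1/k)$ error for the averaged iterates, and a linear rate under an error bound. For smooth nonconvex programs and large penalty parameters, it gives local linear convergence under second order sufficiency with no constraint qualification, provided the accepted points lie in a fixed neighborhood of the solution. Two negative results complete the analysis. Without the comparison, inner cycles of $N$ conjugate gradient steps can diverge on a strongly convex quadratic program in $n$ variables whenever $N<n$. With it, the ordinary multiplier step is the largest one that converges on all convex programs of the above class.

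## 1. Introduction

The method of multipliers of Hestenes [8] and Powell [14] alternates between minimizing an augmented Lagrangian and correcting the multiplier. Nearly all of the work goes into the minimizations, so it matters a great deal how early they may be stopped. Bertsekas [2] showed that preselected tolerances can destroy the linear rate of the method, and that the rate is restored by a tolerance proportional to the constraint violation. He also pointed to the schemes of Miele et al. [12] and Tripathi and Narendra [20], which correct the multiplier after each gradient step or conjugate gradient cycle, and observed that their convergence was not understood. The general question is whether the minimization must reach any particular accuracy at all.

Later theory has mostly developed the first of these two approaches. For convex programs there are the summable tolerances of Rockafellar [16] and the relative error tests of Solodov and Svaiter [17] and Eckstein and Silva [5], with recent refinements in [6], [23]. Bounds on the total work are available for suitable inner methods [10], [18], and a bundle variant is given in [11]. For nonconvex programs, Fernández and Solodov [7] proved local convergence under second order sufficiency alone, with inner errors that vanish faster than the Kuhn–Tucker residual. For linear saddle point systems, the analysis of nonlinear inner iterations in [3] likewise assumes sufficient accuracy. At the other extreme, the linearized method of multipliers takes a single proximal gradient step per update and converges on convex programs; see Xu [21]. That theory applies to the prescribed step, and does not allow it to be replaced by a better point.

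In this paper we give an acceptance test with two properties. A point that passes it is obtained with one gradient evaluation, and every point with a lower augmented Lagrangian value passes it as well. We know of no earlier test with both properties that guarantees convergence of the ordinary multiplier iteration. The test admits exact minimization, the linearized method, and everything between them. In particular, truncated conjugate gradient, quasi-Newton or Newton iterations, or sweeps over any number of blocks, become convergent on convex programs after one comparison per update. No property of the inner procedure is used.

Several ingredients have antecedents. An auxiliary primal sequence appears in the test of [5], where it accumulates the inner errors and the test still demands a small gradient. The surrogate gradient method [22] rests on the observation that a Lagrangian value below the optimal value yields a good dual direction. Keeping the better of two points is familiar in unconstrained minimization, as in [1]. Arbitrary proposals can also be safeguarded through a fixed point residual [19], although such a safeguard need not accept a better minimizer. The estimate for a proximal gradient step that we use is standard, and the case in which the reference point is always the accepted point is essentially the method of [21]. What is new is that the reference point and the point that drives the multiplier can be separated, with only an inequality between their values to link them.

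Section 2 states the algorithm and the inequality behind all the positive results. Convex programs are treated in § 3. In § 4 we treat nonconvex programs locally, and show that the fast rate of [2] is kept when the inner procedure happens to be accurate. Section 5 shows that truncated conjugate gradient cycles can diverge when there is no reference sequence. Section 6 determines the admissible multiplier steps.

## 2. The method of multipliers with a comparison test

We consider the problem

$$\text{minimize } F(x)=f(x)+r(x)\quad\text{subject to}\quad h(x)\in K. \tag{1}$$

Here $f:R^n\to R$ and $h:R^n\to R^m$ have locally Lipschitz derivatives, $r$ is closed, proper and convex, and $K$ is a closed convex cone. Equality constraints correspond to $K=\{0\}$, and inequalities to the nonpositive orthant. Let $\Lambda$ be the polar cone of $K$, let $P$ be the projection on $\Lambda$, and let $N_\Lambda(\mu)$ be the normal cone to $\Lambda$ at $\mu$. A prime denotes transposition, and $\nabla$ acts on $x$. Put

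$$s(x,\mu)=f(x)+\mu'h(x),\qquad l(x,\mu)=s(x,\mu)+r(x).$$

A Kuhn–Tucker pair is a zero of the mapping

$$T(x,\mu)=\big(\nabla s(x,\mu)+\partial r(x)\big)\times\big(N_\Lambda(\mu)-h(x)\big).$$

For $c>0$ the augmented Lagrangian is

$$l_c(x,\lambda)=\max_{\mu\in\Lambda}\Big\{l(x,\mu)-\frac1{2c}\|\mu-\lambda\|^2\Big\}=F(x)+\frac{\|P(\lambda+ch(x))\|^2-\|\lambda\|^2}{2c}. \tag{2}$$

The maximum is attained at $P(\lambda+ch(x))$. For equality constraints, (2) equals $F+\lambda'h+\frac c2\|h\|^2$. We write $l_c(\cdot,\lambda_k)=\phi_k+r$, so that $\nabla\phi_k(x)=\nabla s(x,\mu)$ with $\mu=P(\lambda_k+ch(x))$.

**Algorithm C.** Choose $c>0$, $\gamma_{-1}>0$, $w_0\in R^n$ and $\lambda_0\in R^m$. For $k=0,1,\dots$ perform the following steps.

*Step 1 (reference point).* Let $\gamma_k$ be the first of $\gamma_{k-1},\gamma_{k-1}/2,\gamma_{k-1}/4,\dots$ for which the point

$$w_{k+1}=\arg\min_v\Big\{\nabla\phi_k(w_k)'(v-w_k)+r(v)+\frac1{2\gamma_k}\|v-w_k\|^2\Big\} \tag{3}$$

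satisfies

$$\phi_k(w_{k+1})\le\phi_k(w_k)+\nabla\phi_k(w_k)'(w_{k+1}-w_k)+\frac1{4\gamma_k}\|w_{k+1}-w_k\|^2. \tag{4}$$

*Step 2 (comparison).* Take any $x_k$ such that

$$l_c(x_k,\lambda_k)\le l_c(w_{k+1},\lambda_k). \tag{5}$$

*Step 3 (ordinary update).* Set

$$\lambda_{k+1}=P(\lambda_k+ch(x_k)). \tag{6}$$

Step 1 terminates. Indeed, fix $v$ and $p\in\partial r(v)$. Since proximal mappings are nonexpansive, the trial point $w$ for a step $\gamma$ satisfies

$$\|w-v\|\le\|w_k-v\|+\gamma\|\nabla\phi_k(w_k)+p\|. \tag{7}$$

Thus $w_k$ and all trial points lie in one ball. If $L$ is a Lipschitz constant of $\nabla\phi_k$ on that ball, (4) holds as soon as $\gamma\le1/(2L)$.

There are two ways to use (5). One may run any inner method until (5) holds, in which case $w_{k+1}$ supplies only a stopping level. Alternatively, one may stop the inner method at will, at a point $y_k$, and take for $x_k$ the better of $y_k$ and $w_{k+1}$. In both cases there is a single multiplier sequence, driven by $x_k$. The reference point is never reset to $x_k$.

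Define

$$\mu_k=P(\lambda_k+ch(w_k)),\qquad R_k=\frac1{4\gamma_k}\|w_{k+1}-w_k\|^2+\frac1{2c}\|\mu_k-\lambda_k\|^2,$$

$$B_k(v)=s(v,\mu_k)-s(w_k,\mu_k)-\nabla s(w_k,\mu_k)'(v-w_k),$$

$$V_k(v,\mu)=\|w_k-v\|^2+\frac{\gamma_{k-1}}{c}\|\lambda_k-\mu\|^2.$$

The following inequality requires no convexity of $f$ or $h$.

**PROPOSITION 1.** *For all $k$, all $v\in\operatorname{dom}r$ and all $\mu\in\Lambda$,*

$$V_{k+1}(v,\mu)+2\gamma_k\big[l(x_k,\mu)-l(v,\mu_k)+B_k(v)+R_k\big]\le V_k(v,\mu). \tag{8}$$

*Proof.* The function maximized in (2) is strongly concave with modulus $1/c$. For $(x,\lambda)=(x_k,\lambda_k)$ its maximizer is $\lambda_{k+1}$. Hence

$$l(x_k,\mu)+\frac{\|\lambda_{k+1}-\mu\|^2-\|\lambda_k-\mu\|^2}{2c}\le l_c(x_k,\lambda_k). \tag{9}$$

The function minimized in (3) is strongly convex with modulus $1/\gamma_k$. Comparing its values at $w_{k+1}$ and $v$, and using (4), we obtain

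$$l_c(w_{k+1},\lambda_k)+\frac{\|w_{k+1}-w_k\|^2}{4\gamma_k}\le\phi_k(w_k)+\nabla\phi_k(w_k)'(v-w_k)+r(v)+\frac{\|w_k-v\|^2-\|w_{k+1}-v\|^2}{2\gamma_k}.$$

Now $\phi_k(w_k)=s(w_k,\mu_k)-\|\mu_k-\lambda_k\|^2/(2c)$ and $\nabla\phi_k(w_k)=\nabla s(w_k,\mu_k)$. Therefore

$$l_c(w_{k+1},\lambda_k)\le l(v,\mu_k)-B_k(v)-R_k+\frac{\|w_k-v\|^2-\|w_{k+1}-v\|^2}{2\gamma_k}. \tag{10}$$

Join (9) to (10) by means of (5), multiply by $2\gamma_k$, and use $\gamma_k\le\gamma_{k-1}$. Q.E.D.

The proof explains why accuracy is not needed in a convex program. By (9), the squared distance to an optimal multiplier grows by at most $2c$ times the excess of $l_c(x_k,\lambda_k)$ over the optimal value of (1). The minimum of $l_c(\cdot,\lambda_k)$ plays no part. By (10), the corresponding excesses of the reference points are bounded by a telescoping sum, however the multipliers move.

## 3. Convergence and rate of convergence for convex programs

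In this section we assume that $s(\cdot,\mu)$ is convex for every $\mu\in\Lambda$, and that the set $Z$ of Kuhn–Tucker pairs is nonempty. Let $F^*$ be the optimal value, and let

$$d(x)=\operatorname{dist}(h(x),K)=\|Ph(x)\|$$

be the constraint violation. For $(x^*,\lambda^*)\in Z$, $\mu\in\Lambda$ and any $x$, we have

$$l(x^*,\mu)\le F^*\le l(x,\lambda^*)\le F(x)+\|\lambda^*\|\,d(x). \tag{11}$$

**PROPOSITION 2.** *Under these assumptions the following hold for every $c>0$, every initialization, and every choice of points $x_k$ satisfying* (5).

(a) *The step $\gamma_k$ is eventually equal to a constant $\gamma>0$. The sequence $(w_k,\lambda_k)$ converges to a Kuhn–Tucker pair, $F(x_k)\to F^*$, and $d(x_k)\to0$.*

(b) *Let $\bar x_k=\sum_{j<k}\gamma_jx_j/\sum_{j<k}\gamma_j$. For every $(x^*,\lambda^*)\in Z$ and $k\ge1$,*

$$\max\{|F(\bar x_k)-F^*|,\ d(\bar x_k)\}\le\frac{\|w_0-x^*\|^2+(\gamma_{-1}/c)\,(1+\|\lambda_0\|+2\|\lambda^*\|)^2}{2\gamma k}. \tag{12}$$

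(c) *Suppose that for some $\kappa$ and all $z$ near the limit in* (a),

$$\operatorname{dist}(z,Z)\le\kappa\operatorname{dist}(0,T(z)). \tag{13}$$

*Then $(w_k,\lambda_k)$, $F(x_k)$ and $d(x_k)$ converge R-linearly.*

*Proof.* The letter $C$ denotes constants independent of $k$. Convexity gives $B_k\ge0$, so (8) and (11) yield

$$V_{k+1}(x^*,\lambda^*)+2\gamma_kR_k\le V_k(x^*,\lambda^*)\qquad\forall\,(x^*,\lambda^*)\in Z. \tag{14}$$

(a) By (14), the sequence $w_k$ is bounded and $1+\|\lambda_k\|\le C\gamma_{k-1}^{-1/2}$. On any fixed ball, both the norm and the Lipschitz constant of $\nabla\phi_k$ are at most $C(1+\|\lambda_k\|)$. It follows from (7) that the trial points of all iterations lie in a fixed ball. On this ball $\nabla\phi_k$ has Lipschitz constant at most $C\gamma_{k-1}^{-1/2}$. The first trial in Step 1 is therefore accepted whenever $2C\gamma_{k-1}^{1/2}\le1$. Thus the step is halved only finitely often.

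Once $\gamma_k=\gamma$, the quantity $V_k$ is a squared distance from $z_k=(w_k,\lambda_k)$ in a fixed Euclidean norm. By (14), $z_k$ is bounded and $\sum R_k<\infty$. The optimality conditions for $w_{k+1}$ and $\mu_k$ show that $T(w_{k+1},\mu_k)$ contains the vector

$$\Big(\frac{w_k-w_{k+1}}{\gamma_k}+\nabla s(w_{k+1},\mu_k)-\nabla s(w_k,\mu_k),\ \ \frac{\lambda_k-\mu_k}{c}+h(w_k)-h(w_{k+1})\Big).$$

Consequently

$$\|z_k-(w_{k+1},\mu_k)\|+\operatorname{dist}(0,T(w_{k+1},\mu_k))\le C\sqrt{R_k}. \tag{15}$$

The graph of $T$ is closed, so every limit point of $z_k$ lies in $Z$. Applying (14) to one such point shows that the whole sequence converges to it.

Since $\lambda_k+ch(x_k)-\lambda_{k+1}\in K$, we have $d(x_k)\le\|\lambda_{k+1}-\lambda_k\|/c$. Taking $(v,\mu)=(x^*,0)$ in (8) gives, for large $k$,

$$2\gamma\,(F(x_k)-F^*)\le V_k(x^*,0)-V_{k+1}(x^*,0)\le C\|z_{k+1}-z_k\|.$$

Together with (11), these inequalities show that for large $k$,

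$$|F(x_k)-F^*|+d(x_k)\le C\|z_{k+1}-z_k\|. \tag{16}$$

This proves (a).

(b) Sum (8) with $v=x^*$, and use (11) and the convexity of $l(\cdot,\mu)$. The result is

$$l(\bar x_k,\mu)-F^*\le V_0(x^*,\mu)/(2\gamma k).$$

Maximize over $\mu\in\Lambda$ with $\|\mu\|\le1+2\|\lambda^*\|$. If $\Delta$ is the right side of (12), we get

$$F(\bar x_k)-F^*+(1+2\|\lambda^*\|)\,d(\bar x_k)\le\Delta.$$

By (11), $F(\bar x_k)-F^*\ge-\|\lambda^*\|d(\bar x_k)$. Hence $(1+\|\lambda^*\|)\,d(\bar x_k)\le\Delta$, and (12) follows.

(c) Let $D_k$ be the distance from $z_k$ to $Z$ in the norm of part (a). For large $k$, (13) and (15) give $D_k^2\le CR_k$, while (14) gives $D_{k+1}^2\le D_k^2-2\gamma R_k$. Thus $D_k$ decreases geometrically. By (14), all later iterates stay within $D_k$ of the point of $Z$ nearest to $z_k$. So $z_k$ is within $2D_k$ of its limit. The remaining assertions follow from (16). Q.E.D.

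Condition (13) holds whenever the graph of $T$ is a finite union of polyhedra [15]. This covers all linear and convex quadratic programs that have a solution.

If $h(x)=Ax-b$ and $\nabla f$ has Lipschitz constant $L_f$, one may take $\gamma_{-1}=\gamma=1/(2L_f+2c\|A\|^2)$ in (12). The order $1/k$ cannot be improved uniformly in the dimension. This is because the choice $x_k=w_{k+1}$ gives a first order method, to which the lower bounds of [13] apply.

Since the better of two points always satisfies (5) when one of them is $w_{k+1}$, we have the following consequence.

**COROLLARY 2.1.** *Under the same assumptions, let $y_k$ be produced by any rule whatever. Let $x_k$ be whichever of $y_k$ and $w_{k+1}$ has the smaller value of $l_c(\cdot,\lambda_k)$. Then the conclusions of Proposition 2 hold.*

For example, $y_k$ may result from one Gauss–Seidel sweep, started at $x_{k-1}$, over any number of blocks in any order. Without the comparison, this is the multiblock alternating direction method, which can diverge [4].

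## 4. Local convergence for nonconvex programs

We now drop convexity. Let $r=0$, and let $f$ and $h$ be twice continuously differentiable. Let the constraints be $h_i(x)\le0$ for $i\in I$ and $h_i(x)=0$ for $i\notin I$.

Fix a Kuhn–Tucker pair $(x^*,\lambda^*)$. Put $f^*=f(x^*)$ and $I_0=\{i\in I:\lambda^{*i}=0\}$, and let $\Lambda^*$ be the polyhedron of all multipliers at $x^*$. We assume the second order sufficiency condition

$$y'\nabla^2l(x^*,\lambda^*)y>0 \tag{17}$$

for every $y\ne0$ such that $\nabla h_i(x^*)'y=0$ for $i\notin I_0$, and $\nabla h_i(x^*)'y\le0$ for those $i\in I_0$ with $h_i(x^*)=0$. We assume neither a constraint qualification nor strict complementarity, and $\Lambda^*$ may be unbounded.

**PROPOSITION 3.** *Under these assumptions there exist $\varepsilon>0$ and $c^*>0$ with the following property. Let $c\ge c^*$ and $\gamma_{-1}\ge1/c$. Let $(w_0,\lambda_0)$ be sufficiently close to $(x^*,\lambda^*)$, depending on $c$ and $\gamma_{-1}$. At each iteration let $x_k$ be any point satisfying* (5) *and $\|x_k-x^*\|\le\varepsilon$. Then $w_{k+1}$ is always such a point, $w_k$ and $x_k$ converge R-linearly to $x^*$, and $\lambda_k$ converges R-linearly to an element of $\Lambda^*$.*

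*Proof.* We show that the bracket in (8) remains positive, although two of its terms may now be negative.

*A growth estimate.* Let

$$N^*=N_\Lambda(\lambda^*)=\{u:\ u^i\le0\ (i\in I_0),\ \ u^i=0\ (i\notin I_0)\},\qquad e(x)=\operatorname{dist}(h(x),N^*).$$

There are $a\in(0,\frac12]$ and $b\ge1$ such that, for all small $y$,

$$\tfrac12y'\nabla^2l(x^*,\lambda^*)y+b\,e(x^*+y)^2\ge2a\|y\|^2.$$

Otherwise there would be nonzero $y_j\to0$ violating this inequality with $a=1/j$ and $b=j$. Then $e(x^*+y_j)/\|y_j\|\to0$. Any limit point of $y_j/\|y_j\|$ would satisfy the linear conditions following (17) and violate (17).

By continuity we can choose $\sigma>0$, and then $\varepsilon>0$, so that

$$\tfrac12(x-x^*)'\nabla^2l(\tilde x,\mu)(x-x^*)\ge a\|x-x^*\|^2-b\,e(x)^2 \tag{18}$$

for all $x,\tilde x$ in the ball $X=\{x:\|x-x^*\|\le\varepsilon\}$ and all $\|\mu-\lambda^*\|\le\sigma$. We also require that $2\sigma<\lambda^{*i}$ for $i\in I\setminus I_0$, and that $4b\,e(x)\le\sigma$ on $X$. Taylor's formula and (18) give

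$$l(x,\mu)\ge f^*+a\|x-x^*\|^2-b\,e(x)^2\qquad(x\in X,\ \mu\in\Lambda^*,\ \|\mu-\lambda^*\|\le\sigma). \tag{19}$$

Fix $c\ge8b$ and $\gamma_{-1}\ge1/c$. There is a neighborhood $W$ of $(x^*,\lambda^*)$, depending on these two numbers, such that $(w_k,\lambda_k)\in W$ implies the following:

- $w_k$ and all trial points of Step 1 lie in $X$;
- $\lambda_k$ and $\mu_k$ are within $\sigma$ of $\lambda^*$;
- $\mu_k^i=0$ whenever $h_i(x^*)<0$.

Suppose that the iterates up to index $k$ lie in $W$, and put

$$S_k=\|w_k-x^*\|^2+R_k,\qquad\delta_k=\operatorname{dist}(\lambda_k,\Lambda^*).$$

By shrinking $W$ we can make $S_k$ as small as we wish. The constants $C_1,\dots,C_4\ge1$ below do not depend on $c$, $\gamma_{-1}$, $W$ or $k$.

*The reference point.* For $x\in X$ we have $\|\nabla\phi_k(x)-\nabla\phi_k(w_k)\|\le C_1c\|x-w_k\|$. Thus (4) holds for every step not exceeding $1/(2C_1c)$, and the same was true at earlier iterations. Since $w_{k+1}-w_k=-\gamma_k\nabla l(w_k,\mu_k)$, it follows that

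$$\gamma_k\ge\frac1{4C_1c},\qquad\|\nabla l(w_k,\mu_k)\|^2\le16C_1cR_k. \tag{20}$$

The vector $\mu_k$ satisfies all the linear conditions defining $\Lambda^*$, except possibly $\nabla l(x^*,\mu)=0$. By Hoffman's bound [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining conditions. So $\operatorname{dist}(\mu_k,\Lambda^*)$ is at most a constant times $\|\nabla l(w_k,\mu_k)\|+\|w_k-x^*\|$. With (20) and $\|\mu_k-\lambda_k\|^2\le2cR_k$, this gives

$$\delta_k^2\le C_2cS_k. \tag{21}$$

Next, $h(w_k)-(\mu_k-\lambda_k)/c$ belongs to $N_\Lambda(\mu_k)$. This cone is contained in $N^*$, because $\mu_k^i>0$ for $i\in I\setminus I_0$. Hence $e(w_k)^2\le2R_k/c$. Taylor's formula, (18) and $c\ge8b$ now give

$$B_k(x^*)+R_k\ge a\|w_k-x^*\|^2+\tfrac34R_k\ge aS_k. \tag{22}$$

*The accepted point.* By (5), (4) and (2),

$$l_c(x_k,\lambda_k)\le l_c(w_k,\lambda_k)\le l(w_k,\mu_k)=l(x^*,\mu_k)+\nabla l(w_k,\mu_k)'(w_k-x^*)-B_k(x^*).$$

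Using $l(x^*,\mu_k)\le f^*$, (20) and (22), we obtain

$$l_c(x_k,\lambda_k)\le f^*+C_3\sqrt c\,S_k. \tag{23}$$

For a lower bound, let $\hat\lambda_k$ be the projection of $\lambda_k$ on $\Lambda^*$, so that $\|\hat\lambda_k-\lambda^*\|\le\sigma$. Let $u$ be $h(x_k)$ minus its projection on $N^*$, and write $e=e(x_k)$. Then $\|u\|=e$, $u'h(x_k)=e^2$, and $u^i\ge0$ for $i\in I_0$.

Put $t=\min\{c/2,\sigma/e\}$, with $\sigma/0=\infty$. Our choices ensure that $t\ge4b$ and $\hat\lambda_k+tu\in\Lambda$. Inserting this vector in (2), and using (19), gives

$$l_c(x_k,\lambda_k)\ge l(x_k,\hat\lambda_k)+te^2-\frac{\delta_k^2+t^2e^2}{c}\ge f^*+a\|x_k-x^*\|^2+\frac{te^2}4-\frac{\delta_k^2}{c}.$$

By (21) and (23),

$$a\|x_k-x^*\|^2+\frac{te^2}{4}\le C_4\sqrt c\,S_k. \tag{24}$$

Shrink $W$ so that the right side is at most $\sigma^2/(2c)$. If $t<c/2$, then $te^2=\sigma^2/t>2\sigma^2/c$, which contradicts (24). Hence $t=c/2$ and $e^2\le8C_4S_k/\sqrt c$.

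Set $c^*=\max\{8b,(16bC_4/a)^2\}$. For $c\ge c^*$, (19) then shows that $l(x_k,\mu)\ge f^*-aS_k/2$ for every $\mu\in\Lambda^*$ within $\sigma$ of $\lambda^*$.

*Conclusion.* Combining this bound with (8) and (22), we have for all such $\mu$

$$V_{k+1}(x^*,\mu)\le V_k(x^*,\mu)-a\gamma_kS_k. \tag{25}$$

Take first $\mu=\lambda^*$. Since $1/(4C_1c)\le\gamma_k\le\gamma_{-1}$, induction shows that all iterates remain in $W$ if $V_0(x^*,\lambda^*)$ is small enough.

Take next $\mu=\hat\lambda_k$, and put $U_k=V_k(x^*,\hat\lambda_k)$. Then $U_{k+1}\le U_k-a\gamma_kS_k$, and (21) gives $U_k\le(1+C_2\gamma_{-1})S_k$. Thus $U_k$ and $S_k$ tend to zero at least geometrically. This proves the assertion about $w_k$, and (24) proves the one about $x_k$.

Finally, by (25), both $\lambda_k$ and $\lambda_{k+1}$ are within a constant multiple of $\sqrt{U_k}$ of $\hat\lambda_k$. Hence $\lambda_k$ converges R-linearly, and its limit lies in $\Lambda^*$. Q.E.D.

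The rates in Propositions 2 and 3 are those of a first order method, as they must be when nothing is assumed about the inner procedure. If that procedure is accurate, the comparison does not spoil its faster rate. This is immediate for criteria that bound the error in the value of $l_c$ by a given tolerance. It is also true for the relative gradient criterion of [2].

**PROPOSITION 4.** *Let $r=0$ and $K=\{0\}$. Suppose that on an open ball $l_c(\cdot,\lambda_k)$ is strongly convex with modulus $M$ and has a minimizer $\hat x$, and that $h$ has Lipschitz constant $L$ there. Let $y_k$ and $x_k$ lie in the ball, with*

$$\|\nabla l_c(y_k,\lambda_k)\|\le\eta_k\|h(y_k)\|,\qquad\eta_kL<M,\qquad l_c(x_k,\lambda_k)\le l_c(y_k,\lambda_k).$$

*Then*

$$\|h(x_k)-h(\hat x)\|\le\frac{\eta_kL}{M-\eta_kL}\|h(\hat x)\|. \tag{26}$$

*Proof.* For $x=x_k$ and for $x=y_k$, strong convexity gives

$$\frac M2\|x-\hat x\|^2\le l_c(y_k,\lambda_k)-l_c(\hat x,\lambda_k)\le\frac{\eta_k^2\|h(y_k)\|^2}{2M}.$$

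Thus $\|h(x)-h(\hat x)\|\le(\eta_kL/M)\|h(y_k)\|$. The case $x=y_k$ yields $\|h(y_k)\|\le M\|h(\hat x)\|/(M-\eta_kL)$. The case $x=x_k$ then yields (26). Q.E.D.

Inequality (26) is [2, (41)], which is the only way the inner error enters the proof of [2, Proposition 4]. Under the assumptions of that proposition, its rate estimate therefore holds unchanged when $y_k$ is replaced by the better of $y_k$ and $w_{k+1}$.

## 5. Divergence in the absence of a reference sequence

Consider equality constraints, and suppose that $x_k$ is obtained from $x_{k-1}$ by $N$ conjugate gradient steps on $l_c(\cdot,\lambda_k)$, with exact line searches. The multiplier is then updated by (6). For $N=1$, the multiplier is corrected after every step of steepest descent.

For a quadratic program, let $H$ be the Hessian of $l_c(\cdot,\lambda_k)$ and let $g=\nabla l_c(x_{k-1},\lambda_k)$. When $H$ is positive definite, $x_k$ minimizes $l_c(\cdot,\lambda_k)$ over

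$$x_{k-1}+\operatorname{span}\{g,Hg,\dots,H^{N-1}g\}. \tag{27}$$

For $N\ge n$ this is the exact method. No shorter cycle is safe.

**PROPOSITION 5.** *Let $c>0$ and $1\le N<n$. There exist a strongly convex quadratic program in $n$ variables, with linearly independent linear equality constraints, and a starting point for which the multipliers of the above scheme are unbounded.*

*Proof.* We first construct a divergent orbit with two components, and then distribute these components over $N+1$ variables.

Let $\epsilon\in[0,1)$. Consider scalar sequences satisfying $\xi_{k+3}=\rho\xi_k$, $\zeta_{k+3}=\rho\zeta_k$ and $\xi_3=\zeta_3=2$. They are determined by the five numbers $\xi_1,\xi_2,\zeta_1,\zeta_2$ and $\rho\ne0$. Define

$$p_k=\xi_k+\frac{\xi_k-\xi_{k-1}}{1-\epsilon},\qquad\bar p_k=\xi_k+\frac{\xi_{k+1}-\xi_k}{1-\epsilon},\qquad q_k=3\zeta_k-2\zeta_{k-1},\qquad\bar q_k=2\zeta_{k+1}-\zeta_k.$$

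We impose the five equations

$$(p_k-\bar p_k)\,q_k=\epsilon\,(q_k-\bar q_k)\,p_k\qquad(k=1,2,3), \tag{28}$$

$$p_k\bar p_k\,q_2\bar q_2=q_k\bar q_k\,p_2\bar p_2\qquad(k=1,3). \tag{29}$$

For $\epsilon=0$ take $(\xi_1,\xi_2,\zeta_1,\zeta_2,\rho)=(0,1,\nu,3,-2)$. The values for $k=1,2,3$ are then

$$p=(1,2,3),\quad\bar p=(1,2,0),\quad q=(3\nu+2,\ 9-2\nu,\ 0),\quad\bar q=(6-\nu,\ 1,\ -4\nu-2).$$

All equations hold provided $9-2\nu=4(3\nu+2)(6-\nu)$. We take the simple root $\nu=(11+\sqrt{173})/4>6$, for which $q_2\bar q_2<0$.

The Jacobian of (28), (29) with respect to the five unknowns is nonsingular at this solution. To see this, take a vector in its kernel and use the equations in the following order.

1. Equation (28) for $k=3$ gives $dq_3=0$, so $d\zeta_2=0$.
2. Equation (29) for $k=3$ gives $d\bar p_3=0$. Since $\bar p_3=\rho\xi_1$, we get $d\xi_1=0$.
3. Equation (28) for $k=2$ gives $d(2\xi_2-\xi_1-\xi_3)=0$, so $d\xi_2=0$.
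4. Equation (28) for $k=1$ gives $d(2\xi_1-\xi_0-\xi_2)=0$. Since $\xi_0=2/\rho$, we get $d\rho=0$.
5. Equation (29) for $k=1$ gives $d\zeta_1=0$, because the root $\nu$ is simple.

By the implicit function theorem there is a solution for some small $\epsilon>0$, with $\rho<-1$, all $p_k\ne0$, and $q_2\bar q_2<0<p_2\bar p_2$. Multiply the sequence $\zeta$ by $(-p_2\bar p_2/(q_2\bar q_2))^{1/2}$, and put $t_k=(p_k-\bar p_k)/(\epsilon p_k)$. Then, for all $k$,

$$\bar p_k=(1-\epsilon t_k)p_k,\qquad\bar q_k=(1-t_k)q_k,\qquad p_k\bar p_k+q_k\bar q_k=0. \tag{30}$$

For the second part we use the Chebyshev extreme points, as in the classical worst case for conjugate gradients. Let $C_N$ be the Chebyshev polynomial of degree $N$, and choose $\tau>1$ with $(C_N(\tau)-1)/(C_N(\tau)+1)=\epsilon$. Put

$$m_j=\tau-\cos(j\pi/N)>0\quad(j=0,\dots,N),\qquad\Theta(m)=\frac{C_N(\tau)-C_N(\tau-m)}{C_N(\tau)+1}.$$

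Then $\Theta(0)=0$, while $\Theta(m_j)$ equals $\epsilon$ for even $j$ and $1$ for odd $j$. Let $\omega_0=\omega_N=\frac12$, and let $\omega_j=1$ otherwise. Discrete orthogonality of the cosines gives

$$\sum_{j=0}^N(-1)^j\omega_j\psi(m_j)=0\quad\text{for every polynomial $\psi$ of degree less than }N. \tag{31}$$

Let $b_j=1-\epsilon$ for even $j$ and $b_j=\frac12$ for odd $j$, and put $a_j=(b_jm_j/c)^{1/2}$. Consider the problem

$$\text{minimize }\ \frac12\sum_{j=0}^N(1-b_j)m_j(x^j)^2\quad\text{subject to}\quad a_jx^j=0,\quad j=0,\dots,N.$$

For this problem $H=\operatorname{diag}(m_j)$. For even $j$ define

$$a_j\lambda_k^j=\sqrt{\omega_j}\,\xi_k,\qquad b_jm_jx_k^j=\sqrt{\omega_j}\,(\xi_{k+1}-\xi_k),$$

and for odd $j$ use $\zeta$ in place of $\xi$. These sequences satisfy (6).

Let $g$ and $\bar g$ be the gradients of $l_c(\cdot,\lambda_k)$ at $x_{k-1}$ and $x_k$. Their even components are $\sqrt{\omega_j}\,p_k$ and $\sqrt{\omega_j}\,\bar p_k$. Their odd components are $\sqrt{\omega_j}\,q_k$ and $\sqrt{\omega_j}\,\bar q_k$. By (30), $\bar g=g-t_k\Theta(H)g$, so that

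$$x_k-x_{k-1}=-t_kH^{-1}\Theta(H)g.$$

Since $\Theta(0)=0$, the point $x_k$ lies in the set (27). Moreover, for $\psi$ of degree less than $N$, (30) and (31) give

$$\bar g'\psi(H)g=p_k\bar p_k\sum_j(-1)^j\omega_j\psi(m_j)=0.$$

Hence $x_k$ is the minimizer over (27), and the sequences are generated by the scheme. They satisfy $\lambda_{k+3}=\rho\lambda_k$ with $|\rho|>1$ and $\lambda_3\ne0$.

If $n>N+1$, add unconstrained variables with objective terms $\frac12(x^j)^2$, and start them at zero. Q.E.D.

Any method that makes $N$ steps from $x_{k-1}$, each in the span of the gradients computed so far in that cycle, ends in the set (27). Its value therefore cannot be lower than the conjugate gradient value. This gives the following corollary.

**COROLLARY 5.1.** *Fix $N$. In* (5), *replace $w_{k+1}$ by the result of any such $N$-step method started at $x_{k-1}$. The resulting test accepts a divergent sequence on some strongly convex quadratic program. In particular, Proposition 2 fails if $w_k$ is reset to $x_{k-1}$ at each iteration.*

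It is thus not enough for each minimization to do as well as a fixed number of gradient steps from its own starting point. We note that Proposition 5 concerns particular starting points and the ordinary update (6). It makes no claim about the modified step and penalty rules of [12].

## 6. Other step sizes for the multiplier

Replace (6) by

$$\lambda_{k+1}=\lambda_k+\frac\alpha c\big[P(\lambda_k+ch(x_k))-\lambda_k\big]. \tag{32}$$

For equality constraints this is $\lambda_{k+1}=\lambda_k+\alpha h(x_k)$. With exact minimization on convex problems, every $\alpha\in(0,2c)$ is admissible, and steps above $c$ can be faster [2, § 5]. Under the comparison test, the ordinary step is exactly the limit.

**PROPOSITION 6.** *If $0<\alpha\le c$, Proposition 2 holds for the update* (32), *with $\gamma_{-1}/\alpha$ in place of $\gamma_{-1}/c$ in* (12). *If $\alpha>c$, then for every $\gamma_{-1}$ there are a one-dimensional convex program satisfying the assumptions of § 3 and points $x_k$ satisfying* (5) *for which $\lambda_k$ is unbounded.*

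*Proof.* Let $\alpha\le c$ and $\lambda^+=P(\lambda_k+ch(x_k))$. Convexity of the squared norm gives

$$\frac{\|\lambda_{k+1}-\mu\|^2-\|\lambda_k-\mu\|^2}{2\alpha}\le\frac{\|\lambda^+-\mu\|^2-\|\lambda_k-\mu\|^2}{2c}.$$

So (9) holds with denominator $2\alpha$, and (8) holds with $\alpha$ in place of $c$ in $V_k$. Also $d(x_k)\le\|\lambda_{k+1}-\lambda_k\|/\alpha$. The proof of Proposition 2 now applies without further change.

Let $\alpha>c$. Take $F=0$ and the constraint $\epsilon x=0$, and put $\beta=\gamma_{-1}c\epsilon^2$. If $\beta\le\frac12$, the step in Step 1 is never halved. Choose for $x_k$ the mirror image of $w_{k+1}$ in the minimizer of $l_c(\cdot,\lambda_k)$, so that (5) holds with equality. With $v_k=c\epsilon w_k$, the iteration is

$$v_{k+1}=v_k-\beta(v_k+\lambda_k),\qquad\lambda_{k+1}=\lambda_k-\frac\alpha c\,(2\lambda_k+v_{k+1}).$$

At $\beta=0$ this linear map has the simple eigenvalue $1-2\alpha/c<-1$, with eigenvector $(v,\lambda)=(0,1)$. For small $\epsilon>0$ it therefore has an eigenvalue below $-1$ whose eigenvector has $\lambda\ne0$. Starting at that eigenvector gives an unbounded sequence $\lambda_k$. Q.E.D.

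## 7. Conclusions

The ordinary multiplier iteration does not require the augmented Lagrangian to be minimized to a prescribed accuracy. It suffices to do at least as well as a separate point that takes one proximal gradient step per update. This holds globally for the convex programs of § 3. For nonconvex programs it holds locally, under second order sufficiency and with a large penalty parameter. The separate point cannot be replaced by a fixed number of gradient steps from the current iterate, and the multiplier step cannot be lengthened.

The rates guaranteed for an arbitrary inner procedure are those of a first order method. Any further speed must come from the inner procedure, and Proposition 4 shows, in the setting of [2], that the comparison preserves it. We have not performed numerical experiments, and we make no global claim for nonconvex problems.

## REFERENCES

[1] A. BECK AND M. TEBOULLE, *Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems*, IEEE Trans. Image Process., 18 (2009), pp. 2419–2434.

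[2] D. P. BERTSEKAS, *Combined primal-dual and penalty methods for constrained minimization*, SIAM J. Control, 13 (1975), pp. 521–544.

[3] J. H. BRAMBLE, J. E. PASCIAK AND A. T. VASSILEV, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

[4] C. CHEN, B. HE, Y. YE AND X. YUAN, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Programming, 155 (2016), pp. 57–79.

[5] J. ECKSTEIN AND P. J. S. SILVA, *A practical relative error criterion for augmented Lagrangians*, Math. Programming, 141 (2013), pp. 319–348.

[6] J. ECKSTEIN AND C. YU, *Two innovations in inexact augmented Lagrangian methods for convex optimization*, arXiv:2503.11809, 2025.

[7] D. FERNÁNDEZ AND M. V. SOLODOV, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.

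[8] M. R. HESTENES, *Multiplier and gradient methods*, J. Optimization Theory Appl., 4 (1969), pp. 303–320.

[9] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] F. LI AND Z. QU, *An inexact proximal augmented Lagrangian framework with arbitrary linearly convergent inner solver for composite convex optimization*, arXiv:1909.09582, 2019.

[11] F.-Y. LIAO AND Y. ZHENG, *A bundle-based augmented Lagrangian framework: Algorithm, convergence, and primal-dual principles*, arXiv:2502.08835, 2025.

[12] A. MIELE, P. E. MOSELEY, A. V. LEVY AND G. M. COGGINS, *On the method of multipliers for mathematical programming problems*, J. Optimization Theory Appl., 10 (1972), pp. 1–33.

[13] Y. OUYANG AND Y. XU, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Programming, 185 (2021), pp. 1–35.

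[14] M. J. D. POWELL, *A method for nonlinear constraints in minimization problems*, Optimization, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.

[15] S. M. ROBINSON, *Some continuity properties of polyhedral multifunctions*, Math. Programming Study, 14 (1981), pp. 206–214.

[16] R. T. ROCKAFELLAR, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[17] M. V. SOLODOV AND B. F. SVAITER, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[18] A. SUJANANI, S. GHADIMI AND H. WOLKOWICZ, *Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods*, arXiv:2608.03170, 2026.

[19] A. THEMELIS AND P. PATRINOS, *SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators*, IEEE Trans. Automat. Control, 64 (2019), pp. 4875–4890.

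[20] S. S. TRIPATHI AND K. S. NARENDRA, *Constrained optimization problems using multiplier methods*, J. Optimization Theory Appl., 9 (1972), pp. 59–70.

[21] Y. XU, *First-order methods for constrained convex programming based on linearized augmented Lagrangian function*, INFORMS J. Optim., 3 (2021), pp. 89–117.

[22] X. ZHAO, P. B. LUH AND J. WANG, *Surrogate gradient algorithm for Lagrangian relaxation*, J. Optimization Theory Appl., 100 (1999), pp. 699–712.

[23] J. ZHU, L. LIANG, L. YANG AND K.-C. TOH, *ripALM: A relative-type inexact proximal augmented Lagrangian method for linearly constrained convex optimization*, arXiv:2411.13267, 2024.
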